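# KAC EMPIRICAL PROCESSES WHOSE SAMPLE SIZE DEPENDS ON THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beghin (2002) obtained Gaussian limits for empirical processes whose sample size is asymptotically normal and independent of the data. We ask how far the resulting tests can be disturbed if the law of the sample size is kept and only independence is dropped. For Donsker classes with bounded means, and sample sizes whose variance is of the order of their mean, we find the largest asymptotic size of the supremum test. We bound it in terms of the nominal level $\alpha<1/2$ alone, and the bound is asymptotically sharp as $\alpha\to0$. For the one-dimensional Kolmogorov statistic we also find the smallest size, at critical values $r>1$. If the sample size is unrestricted, the best possible limit law of this statistic has distribution function $\prod_{j\ge1}(1-e^{-4jr^2})^3$. It is attained by a randomized stopping rule whose variance is asymptotically $\pi^2/8-1$ times its mean.

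**Key words:** Kac empirical process, random sample size, stopping rule, Kolmogorov statistic, distributions with given marginals, Jacobi's identity.

## 1. INTRODUCTION

This paper studies empirical processes that have a random number of terms, are centered and normalized by the *expected* number of terms, and whose sample size may depend on the observations.

Such processes go back to Kac [8], who used a Poisson sample size. Nikitin [12] considered more general laws, and Beghin [2] extended the theory to Donsker classes and to tests of independence. In these works the sample size is independent of the data. One of the motivations given in [2] is a limit on costs. However, if the cost of an observation depends on its value and sampling ends when the budget is spent, then the sample size is typically asymptotically normal but not independent of the data. Its distribution alone does not reveal this. We therefore ask what the assumption of independence is worth: how much harm can dependence do, and can it make a random sample size better than a fixed one?

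When the process is centered and normalized by the actual sample size, dependence on this scale is harmless (Anscombe [1]; van der Vaart and Wellner [17], § 3.5). With Kac's normalization it is not. We obtain the following answers.

- For Donsker classes with bounded means we compute the largest possible size of the supremum test (Theorem 2.3). A test of nominal level 5% never has asymptotic size above 35.1%, and it can have size above 33.1% (Theorem 2.4).
- For the Kolmogorov statistic on the line we find the best sample size and the limit law that it produces (Theorem 3.2). The second moment of the limit falls from Kolmogorov's $\pi^2/12$ to $1/2$.
- For the same statistic, an asymptotically normal sample size with a prescribed law, and critical values $r>1$, we give both extreme sizes explicitly (Theorem 3.3).

The closest earlier work known to us is the following. Proschan and Hunsberger [14] computed the worst size of a one-dimensional normal test when the sample size may be changed by a constant factor after an interim look. Here it changes only by the order of its square root. Limits of the form $\min_z\|Y+zw\|$ occur in Pollard's theory of minimum distance tests [13], but we have not found the explicit laws of Theorem 3.2 in the literature. We use Doob's time change and two-sided crossing probabilities [5], the bounds of Makarov [10] and Rüschendorf [15], and Strassen's theorem [16]. We also use Ehrhard's inequality [6] to reduce a Gaussian problem to the plane, as do Latała and Oleszkiewicz [9].

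We now fix the notation. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, let $\lambda_n\to\infty$, and put $N_k=\sum_{i\le k}\delta_{X_i}$ and $P_k^*=N_k/\lambda_n$. The first process of [2], at sample size $k$, is

$$G_k^*=\sqrt{\lambda_n}\,(P_k^*-P),\tag{1}$$

indexed by a class $\mathcal F$. For bivariate observations with marginals $P_1,P_2$, the other two are

$$Z_k^*=\sqrt{\lambda_n}\,(P_k^*-P_{1,k}^*\times P_2),\qquad T_k^*=\sqrt{\lambda_n}\,\big[(P_k^*-P_{1,k}^*\times P_{2,k}^*)-(P-P_1\times P_2)\big].\tag{2}$$

They are indexed by the class $\mathcal F=\mathcal F_1\times\mathcal F_2$ of products $f_1(x_1)f_2(x_2)$. We write $\|\cdot\|$ for the supremum norm and $\Rightarrow$ for weak convergence in the sense of [17]. Probabilities are outer probabilities where necessary. The sample sizes $\nu_n$ are non-negative and integer-valued.

ASSUMPTIONS.

(A) $\nu_n$ is independent of the sequence $(X_i)$.

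(B) $E\nu_n=\lambda_n$ and $\operatorname{Var}\nu_n/\lambda_n\to\beta\in(0,\infty)$.

(C) $\zeta_n=(\nu_n-\lambda_n)/\sqrt{\lambda_n}$ converges in law to $N(0,\beta)$.

(D) $\mathcal F$ is $P$-Donsker and $\|P\|_{\mathcal F}<\infty$. For the processes (2), the same holds for $\mathcal F_1$ under $P_1$ and for $\mathcal F_2$ under $P_2$. For $Z^*$, moreover, $P=P_1\times P_2$.

Let $Y^*$ stand for any of $G^*,Z^*,T^*$, and let $w$ be, respectively, $P$, $0$ or $P-2P_1\times P_2$. Put $m=[\lambda_n]$. Under (D), $Y_m^*$ converges to a tight centered Gaussian field $Y$. Under (A)–(D), the results of [2] read

$$Y^*_{\nu_n}\Rightarrow Y+\sqrt\beta\,Zw,\tag{3}$$

where $Z\sim N(0,1)$ is independent of $Y$.

From now on (A) is dropped. Given laws of $\nu_n$ satisfying (B) and (C), define

$$\overline\alpha(r)=\sup\limsup_n\Pr(\|Y^*_{\nu_n}\|>r),\qquad \underline\alpha(r)=\inf\liminf_n\Pr(\|Y^*_{\nu_n}\|>r).\tag{4}$$

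The supremum and infimum are over all joint laws of the sample sizes and the data with the given marginals. We call $\nu_n$ a *randomized stopping time* if the event $\{\nu_n\le k\}$ is determined by $X_1,\ldots,X_k$ and an auxiliary variable independent of the data. Finally, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\bar\Phi(u_\alpha)=\alpha$.

## 2. CONVERGENCE RESULTS

We first reduce the problem to one about couplings. Part (i) below is the usual argument of Anscombe type. Part (ii) shows that nothing is lost by forbidding the sample size to anticipate the data.

LEMMA 2.1. *Assume* (D).

(i) *For every $C>0$, in probability,*

$$\max_{|k-\lambda_n|\le C\sqrt{\lambda_n}}\Big\|Y_k^*-Y_m^*-\frac{k-\lambda_n}{\sqrt{\lambda_n}}\,w\Big\|\to0.$$

*Hence, if $\zeta_n$ is tight, every subsequence has a further subsequence along which $(Y^*_m,\zeta_n)\Rightarrow(Y,\zeta)$ and $Y^*_{\nu_n}\Rightarrow Y+\zeta w$, for some coupling $(Y,\zeta)$.*

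(ii) *Let laws of $\nu_n$ be given for which $\zeta_n$ converges in law. Let $(Y,\zeta)$ be any coupling of $Y$ with the limit. Then there are randomized stopping times with the given laws such that $(Y_m^*,\zeta_n)\Rightarrow(Y,\zeta)$.*

Proof. (i) For $G^*$ the difference equals, up to a negligible term, $\pm\lambda_n^{-1/2}\sum(\delta_{X_i}-P)$, summed over the indices between $m$ and $k$. Reading forwards and backwards from $m$, we bound the maximum by two copies of

$$\lambda_n^{-1/2}\max_{j\le C\sqrt{\lambda_n}+1}\|N_j-jP\|.$$

This tends to zero, because a Donsker class is almost surely Glivenko–Cantelli. For the other processes, apply this to the union of the three classes in (D) and use

$$Z_k^*(f_1\times f_2)=G_k^*(f_1\times f_2)-P_2f_2\,G_k^*f_1,$$

$$T_k^*(f_1\times f_2)=G_k^*(f_1\times f_2)-P_2f_2\,G_k^*f_1-P_1f_1\,G_k^*f_2-\lambda_n^{-1/2}G_k^*f_1\,G_k^*f_2.$$

The last assertion follows from Prohorov's theorem.

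(ii) Put $l=m-[m^{2/3}]$. Let $Y_l$ be the process computed from $X_1,\ldots,X_l$, with $l$ in place of $\lambda_n$. Since $l/m\to1$, (D) gives $\|Y_m^*-Y_l\|\to0$ in probability.

The tight field $Y$ is determined by its restriction $y$ to a suitable countable set of indices. The restriction $y_n$ of $Y_l$ to this set converges in law to $y$ in $\mathbf R^{\mathbf N}$. Write $\zeta$ as the $V$-quantile of its law, with $V$ uniform. Skorokhod's representation and conditioning on $y_n$ give exactly uniform variables $V_n$, depending on $y_n$ and an auxiliary randomization, such that $(y_n,V_n)\Rightarrow(y,V)$. By asymptotic tightness, $(Y_l,V_n)\Rightarrow(Y,V)$.

Now draw an independent $\nu'$ with the prescribed law. If $\nu'\le l$, put $\nu_n=\nu'$. Otherwise, let $\nu_n$ be the $V_n$-quantile of the law of $\nu'$ conditioned on $\nu'>l$. This is a randomized stopping time with the prescribed law. Since $\Pr(\nu'\le l)\to0$, the claim follows from the convergence of quantile functions. ∎

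The first part of the next lemma is the bound of [10] and [15].

LEMMA 2.2. (i) *Let $R$ and $\xi$ be real random variables, and let $\xi$ have a continuous distribution function. If*

$$0<p<\inf_a\{\Pr(\xi>a)+\Pr(R<a)\},$$

*then they can be coupled so that $\Pr(\xi>R)\ge p$.*

(ii) *Let $(Y,\xi)$ be a coupling in which $\xi$ has the law of $\sqrt\beta\,|Z|$. Then there is a coupling $(Y',\zeta)$ of the law of $Y$ with $N(0,\beta)$ such that $\|Y'+\zeta w\|=\max_\pm\|Y\pm\xi w\|$. The same holds with the minimum.*

Proof. (i) Let $R$ be the $V$-quantile of its law, and let $\xi$ be the quantile of order $V-p$ modulo 1 of its own law. If $V=v<p$ and $a$ is the resulting value of $\xi$, then $\Pr(\xi>a)=p-v$. Hence $\Pr(R<a)>v$, so the $v$-quantile of $R$ is smaller than $a$.

(ii) Let $\sigma$ be a sign attaining the maximum, or the minimum, and let $\eta$ be an independent fair sign. Take $(Y',\zeta)=(\eta Y,\eta\sigma\xi)$. ∎

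We shall use Ehrhard's inequality ([6]; [4], § 4.2). If $\gamma$ is a Gaussian measure on a separable Banach space, $A_0,A_1$ are open convex sets of positive measure, and $0<s<1$, then

$$\Phi^{-1}\gamma\big((1-s)A_0+sA_1\big)\ge(1-s)\,\Phi^{-1}\gamma(A_0)+s\,\Phi^{-1}\gamma(A_1).\tag{5}$$

One consequence is that a continuous seminorm of a centered Gaussian element has no atom in $(0,\infty)$.

THEOREM 2.3. *Assume* (B)–(D), *and put $S_a=\sup_{f\in\mathcal F}(|Yf|+a|wf|)$. For every $r>0$,*

$$\overline\alpha(r)=\inf_{a\ge0}\big\{2\bar\Phi(a/\sqrt\beta)+\Pr(S_a>r)\big\}.\tag{6}$$

*The value is the same if only randomized stopping times are allowed.*

Proof. If $w=0$, both sides equal $\Pr(\|Y\|>r)$. Let $w\ne0$. By Lemma 2.1 (i), for every $a\ge0$,

$$\overline\alpha(r)\le2\bar\Phi(a/\sqrt\beta)+\Pr(S_a\ge r).\tag{7}$$

If $a\|w\|<r$, then $S_a=r$ forces $\sup_f|Yf|/(r-a|wf|)=1$, which has probability zero. So $\overline\alpha(r)$ is at most the bracket in (6) for these $a$. The same follows for $a\|w\|=r$ by passing to the limit from the left. For larger $a$ the bracket exceeds 1.

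Conversely, let $R=\max\{a\ge0:S_a\le r\}$, with $R=-1$ if $S_0>r$. For $a\ge0$ we have $S_a>r$ if and only if $a>R$. Let $p$ be smaller than the infimum in (6). Lemma 2.2 (i) gives a coupling of $Y$ with $\xi\sim\sqrt\beta|Z|$ such that $\Pr(S_\xi>r)\ge p$. Since $S_\xi=\max_\pm\|Y\pm\xi w\|$, Lemmas 2.2 (ii) and 2.1 (ii) give randomized stopping times with $\liminf_n\Pr(\|Y^*_{\nu_n}\|>r)\ge p$. ∎

We next bound (6) by a quantity that depends neither on the class nor on $\beta$.

THEOREM 2.4. *Assume* (B)–(D), *and let $r>0$.*

(i) *Suppose that the nominal level $\alpha=\Pr(\|Y+\sqrt\beta Zw\|>r)$ lies in $(0,1/2)$. Then*

$$\overline\alpha(r)\le\min_{0\le a\le u_\alpha}\Big\{2\bar\Phi(a)+\bar\Phi\big(\sqrt{u_\alpha^2-a^2}\big)\Big\}.\tag{8}$$

*For every $\beta$ and $\alpha$ there is an example, with $\mathcal F$ consisting of one indicator function, in which*

$$\overline\alpha(r)=\min\{1,\ 4\bar\Phi(u_{\alpha/2}/\sqrt2)\}.\tag{9}$$

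*As $\alpha\to0$, the right-hand sides of* (8) *and* (9) *are both asymptotic to*

$$4\sqrt\alpha\,\big(4\pi\log(1/\alpha)\big)^{-1/4}.$$

(ii) *Suppose that $w\ge0$ and that $\alpha=\Pr(\sup_f(Y+\sqrt\beta Zw)f\ge r)$ lies in $(0,1/2)$. Then, whatever the dependence,*

$$\limsup_n\Pr\big(\sup_fY^*_{\nu_n}f>r\big)\le2\bar\Phi(u_\alpha/\sqrt2).$$

*This bound cannot be improved for any $\beta$ or $\alpha$.*

Proof. Put $\Lambda(x,z)=\|x+\sqrt\beta zw\|$ in case (i), and $\Lambda(x,z)=\sup_f(x+\sqrt\beta zw)f$ in case (ii). Here $x$ ranges over a separable Banach space carrying $Y$. In both cases $\Lambda$ is continuous and convex, and $\Pr(\Lambda(Y,Z)<r)=\Phi(u)$, where $u=u_\alpha>0$. We claim that

$$\Pr\Big(\max_{|z|\le a}\Lambda(Y,z)\ge r\Big)\le\bar\Phi\big(\sqrt{u^2-a^2}\big),\qquad0\le a<u.\tag{10}$$

Let $\mathcal C$ be the set of pairs $(x,a)$, $a\in\mathbf R$, for which there exist $z>a$ and $z'<-a$ with $\Lambda(x,z)<r$ and $\Lambda(x,z')<r$. This set is open and convex. If $\{z:\Lambda(x,z)<r\}$ is a non-empty interval $(L,U)$, the section of $\mathcal C$ at $x$ is $\{a<\min(U,-L)\}$. Since

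$$\Phi(\min(U,-L))\ge\Phi(U)-\Phi(L),$$

Fubini's theorem gives $\Pr((Y,Z)\in\mathcal C)\ge\Phi(u)$.

By (5), the planar set

$$\mathcal C'=\{(y,a):\Phi(y)<\Pr((Y,a)\in\mathcal C)\}$$

is convex. Its standard Gaussian measure is $\Pr((Y,Z)\in\mathcal C)\ge\Phi(u)$. It therefore contains the open disc of radius $u$ about the origin, since otherwise it would lie in a half-plane of measure less than $\Phi(u)$. Thus $\Pr((Y,a)\in\mathcal C)\ge\Phi(\sqrt{u^2-a^2})$ for $0\le a<u$. For such $a$, the relation $(x,a)\in\mathcal C$ implies $\Lambda(x,\cdot)<r$ on $[-a,a]$. This proves (10).

Combining (10) with (7), at $a\sqrt\beta$ in place of $a$, gives (8). In case (ii), $\Lambda$ is non-decreasing in $z$. The limit superior is therefore at most $\bar\Phi(a)+\Pr(\Lambda(Y,a)\ge r)$, and we take $a=u/\sqrt2$.

For the examples, take $Y^*=G^*$ and $\mathcal F=\{1_A\}$ with $P(A)=1/(1+\beta)$. Then $Y$ and $\sqrt\beta Zw$ have the same variance, so after rescaling we deal with the sum of two standard normal variables. For $c>0$,

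$$\inf_a\{\bar\Phi(a)+\bar\Phi(c-a)\}=2\bar\Phi(c/2),$$

because among intervals of length $c$ the centered one has the largest normal measure. With $c=\sqrt2\,u_{\alpha/2}$, formula (6) gives (9). With $c=\sqrt2\,u_\alpha$, Lemmas 2.2 (i) and 2.1 (ii) show that the bound in (ii) is sharp.

Finally, Mills' ratio gives

$$\bar\Phi(u_\alpha/\sqrt2)\sim\sqrt{2\alpha}\,\big(4\pi\log(1/\alpha)\big)^{-1/4}.$$

This yields the asymptotics of (9). At $a^2=u_\alpha^2/2+\log2$, the bracket in (8) is asymptotic to $2\sqrt2\,\bar\Phi(u_\alpha/\sqrt2)$, which is the same expression. Since (9) cannot exceed (8), the proof is complete. ∎

## 3. THE KOLMOGOROV STATISTIC

Let $P$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the indicators of the intervals $[0,t]$. As usual, this covers every continuous distribution function on the line. Put

$$D_n(k)=\|G_k^*\|=\lambda_n^{-1/2}\sup_{0\le t\le1}|N_k[0,t]-\lambda_nt|.$$

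Now $Y$ is a Brownian bridge $B$, and $w(t)=t$. Let

$$K(r)=\sum_{j\in\mathbf Z}(-1)^je^{-2j^2r^2}$$

be Kolmogorov's distribution function, and define

$$m^+(z)=\sup_t\,(B(t)+zt),\qquad m^-(z)=\sup_t\,(-B(t)-zt).$$

The method of images ([3], § 11) gives, for $x>\max(0,z)$, $y>\max(0,-z)$ and $h=x+y$,

$$F(x,y,z)=\Pr(m^+(z)\le x,\ m^-(z)\le y)=\sum_{k\in\mathbf Z}\big[e^{-2kh(kh+z)}-e^{-2(x+kh)(x+kh-z)}\big].\tag{11}$$

Fix $r>0$. The set $J=\{z:\|B+zw\|\le r\}$ describes the normalized sample sizes at which the test accepts. Following Doob [5], write $B(t)=tW((1-t)/t)$, where $W$ is a Brownian motion, and put

$$M^\pm=r\sup_{s\ge0}\,(\pm W(s)-rs).$$

Dividing the inequalities $|B(t)+zt|\le r$ by $t$, we find

$$J=[L,U],\qquad L=-r+M^-/r,\qquad U=r-M^+/r,\tag{12}$$

where $J$ is empty if $L>U$.

By scaling, the law of $(M^+,M^-)$ does not depend on $r$. Each component is exponential with mean $1/2$. Compare (12) with $F(r,r,z)$, putting $x=r(r-z)$ and $y=r(r+z)$. This gives, for all $x,y>0$,

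$$\Theta(x,y)=\Pr(M^+\le x,\ M^-\le y)=\sum_{j\in\mathbf Z}(-1)^je_j,\qquad e_j=e^{-j(j+1)x-j(j-1)y}.\tag{13}$$

LEMMA 3.1. *For $0\le a\le r$,*

$$Q(r,a)=\Pr\Big(\min_{|z|\le a}\|B+zw\|\le r\Big)=\sum_{j\in\mathbf Z}(-1)^j(j+1)\,e^{-2jr(jr+a)}.\tag{14}$$

Proof. The interval $J$ meets $[-a,a]$ in three disjoint cases: $0\in J$; $0<L\le\min(a,U)$; and the mirror image of the second case. Hence

$$Q(r,a)=K(r)+2r\int_0^a\partial_y\Theta\big(r(r-z),r(r+z)\big)\,dz.$$

On this segment $e_j=e^{-2j^2r^2+2jrz}$, and the differentiated series converges uniformly. The second term therefore equals

$$\sum_j(-1)^j(1-j)\,e^{-2j^2r^2}(e^{2jra}-1).$$

Since $\sum_j(-1)^j(1-j)e^{-2j^2r^2}=K(r)$, we obtain (14) on replacing $j$ by $-j$. ∎

Almost surely, $m^+(z)$ and $m^-(z)$ are positive for all $z$, so the suprema are attained at positive times. Hence $m^+$ is strictly increasing and $m^-$ is strictly decreasing. Their crossing point $\zeta_*$ is the unique minimizer of $z\mapsto\|B+zw\|$. We denote the minimum by $D_*$.

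THEOREM 3.2. *Let $\lambda_n\to\infty$, with no restriction on the sample size.*

(i) *We have $\min_{k\ge0}D_n(k)\Rightarrow D_*$, where*

$$\Pr(D_*\le r)=\prod_{j=1}^\infty\big(1-e^{-4jr^2}\big)^3,\qquad ED_*^2=\frac12.\tag{15}$$

(ii) *If $D_n(\nu_n)-\min_kD_n(k)\to0$ in probability, then $\zeta_n\Rightarrow\zeta_*$. The law of $\zeta_*$ is symmetric, and for $z>0$*

$$\Pr(|\zeta_*|>z)=\sum_{k=1}^\infty\Big[\frac{e^{-4k(2k-1)z^2}}{2k-1}-\frac{e^{-4k(2k+1)z^2}}{2k+1}\Big],\qquad E\zeta_*^2=\frac{\pi^2}8-1.\tag{16}$$

(iii) *There are randomized stopping times with the optimality property in* (ii) *that satisfy* (B) *with $\beta=\pi^2/8-1$. No sequence with that property satisfies* (B) *with a smaller $\beta$.*

Proof. (i) Taking $t=1$ shows that $D_n(k)\ge|k-\lambda_n|/\sqrt{\lambda_n}$. Since $D_n(m)$ is tight, every minimizing $k$ lies within $O_P(\sqrt{\lambda_n})$ of $\lambda_n$. Lemma 2.1 (i) gives

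$$\min_kD_n(k)=\min_z\|G_m^*+zw\|+o_P(1)\Rightarrow D_*.\tag{17}$$

Since $J\subset[-r,r]$, we have $\Pr(D_*\le r)=Q(r,r)$. Pairing the terms $j$ and $-j-1$ in (14), we get

$$Q(r,r)=\sum_{j\ge0}(-1)^j(2j+1)\,q^{j(j+1)/2},\qquad q=e^{-4r^2}.$$

By Jacobi's identity ([7], Theorem 357), this equals $\prod_{j\ge1}(1-q^j)^3$.

By (12), $\Pr(D_*\le r)=\Pr(M^++M^-\le2r^2)$ for every $r$. Thus $D_*^2$ has the law of $(M^++M^-)/2$, whose mean is $1/2$.

(ii) As above, $\zeta_n$ is tight. By (17), every limit point $(B,\zeta)$ of $(G_m^*,\zeta_n)$ satisfies $\|B+\zeta w\|=D_*$. Hence $\zeta=\zeta_*$. Symmetry follows from that of $B$.

For $z>0$ we have $\zeta_*>z$ if and only if $m^+(z)<m^-(z)$. By (11), this pair has a density on $(z,\infty)\times(0,\infty)$. Therefore

$$2\Pr(\zeta_*>z)-1=\int_z^\infty(\partial_y-\partial_x)F(r,r,z)\,dr.$$

The operator $\partial_y-\partial_x$ annihilates functions of $h$. With $g(v)=e^{-2v(v-z)}$, the integrand is thus $\sum_{j\text{ odd}}g'(jr)$. Each function $r\mapsto g(jr)$ is monotone on $[z,\infty)$, and termwise integration, which converges absolutely, gives

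$$2\Pr(\zeta_*>z)-1=-\sum_{j\text{ odd}}\frac1j\,e^{-2j(j-1)z^2}.$$

The term $j=1$ equals $-1$, and the remaining terms give the series in (16). Integrating that series with respect to $z^2$, we obtain

$$E\zeta_*^2=\sum_{k\ge1}\frac1{4k}\Big[\frac1{(2k-1)^2}-\frac1{(2k+1)^2}\Big]=\sum_{k\ge1}\frac2{(4k^2-1)^2}=\frac{\pi^2}8-1.$$

(iii) Round the variable $\lambda_n+\sqrt{\lambda_n}\,\zeta_*1\{|\zeta_*|\le\sqrt{\lambda_n}\}$ at random, without bias, to a neighbouring integer. The resulting laws satisfy (B) with $\beta=E\zeta_*^2$. Apply Lemma 2.1 (ii) to these laws and to the coupling $(B,\zeta_*)$, and use (17). The last assertion follows from (ii) and Fatou's lemma. ∎

By (12), $\|B\|^2$ has the law of $\max(M^+,M^-)$. So, in distribution, the best choice of the sample size replaces the maximum of two exponential variables by their average.

The law (16) is not normal, since its tail is asymptotic to $e^{-4z^2}$. We now return to sample sizes satisfying (C).

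THEOREM 3.3. *Assume* (B) *and* (C). *For the Kolmogorov statistic and $r>0$,*

$$\overline\alpha(r)=1\wedge\min_{0\le a\le r}\Big\{2\bar\Phi(a/\sqrt\beta)+1-K\big(\sqrt{r(r-a)}\big)\Big\},\tag{18}$$

*where $K(0)=0$. For $r>1$,*

$$\underline\alpha(r)=2\bar\Phi(r/\sqrt\beta)+\max_{0\le a\le r}\big[1-Q(r,a)-2\bar\Phi(a/\sqrt\beta)\big]_+.\tag{19}$$

*Both values are the same if only randomized stopping times are allowed.*

Proof. We have $S_a\le r$ if and only if $[-a,a]\subset J$, that is, $\max(M^+,M^-)\le r(r-a)$. Since $\Theta(x,x)=K(\sqrt x)$, formula (18) follows from (6).

For (19), we first let $r\ge1$ and minimize $\Pr(\zeta\notin J)$ over all couplings of $B$ with $\zeta\sim N(0,\beta)$. Let $J'=\{|z|:z\in J\}$, a closed and possibly empty subinterval of $[0,r]$. By Lemma 2.2 (ii), we may instead minimize $\Pr(\xi\notin J')$, where $\xi\sim\sqrt\beta|Z|$.

The relation $\xi\in J'$ defines a closed set of pairs $(B,\xi)$. By Strassen's theorem ([16], Theorem 11), the minimum is therefore attained and equals

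$$\sup_A\{\Pr(J'\subset A)-\Pr(\xi\in A)\},\tag{20}$$

where $A$ ranges over the relatively open subsets of $[0,r]$. We shall show that only the sets $[0,r]$ and $(a,r]$, $0\le a\le r$, need be considered.

*Step 1: a monotonicity property.* Let $I^*$ be $[0,r]$ or $(a,r]$. Let $\rho(t)$ be the density of $\max J'$ on the event $\{\emptyset\ne J'\subset I^*\}$. We claim that $\rho$ is non-decreasing on $I^*$.

Put $\theta=\partial_x\partial_y\Theta\ge0$. From (13),

$$\partial_x\theta=\sum_j(-1)^{j+1}j^3(j+1)^2(j-1)\,e_j,\qquad(\partial_x-\partial_y)\partial_x\Theta=\sum_j(-1)^j\,2j^2(j+1)\,e_j.$$

Suppose that $y\ge1$, and consider the parts $j\ge2$ and $j\le-2$ of each series. When $|j|$ increases by one, the absolute value of the coefficient grows by a factor of at most 18, while $e_j$ is multiplied by at most $e^{-4}$. All four parts are therefore alternating series with decreasing terms. Their first terms are $-72e_2$, $-24e_{-2}$, $24e_2$ and $-8e_{-2}$. Hence

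$$\partial_x\theta\le0,\qquad(\partial_x-\partial_y)\partial_x\Theta\le-4e^{-2x}+24e^{-6x-2y}\qquad(y\ge1).\tag{21}$$

If $I^*=(a,r]$, then (12) and symmetry give

$$\rho(t)=2r\int_{r(r+a)}^{r(r+t)}\theta\big(r(r-t),y\big)\,dy.$$

Here $y\ge r^2\ge1$, so the first inequality in (21) proves the claim.

If $I^*=[0,r]$, then $\rho(t)=2r\,\psi(r(r-t))$, where

$$\psi(x)=\int_x^{2r^2-x}\theta(x,y)\,dy=\partial_x\Theta(x,2r^2-x)-\tfrac12\kappa'(x),\qquad\kappa(x)=K(\sqrt x),$$

for $0<x<r^2$. With $y=2r^2-x\ge\max(1,x)$, the second inequality in (21) gives

$$\psi'(x)\le-4e^{-2x}+24e^{-6x-2y}-\tfrac12\kappa''(x).\tag{22}$$

For $x\ge1/3$, the terms of the alternating series $\frac12\kappa''(x)=\sum_{j\ge1}(-1)^j4j^4e^{-2j^2x}$ decrease in absolute value from $j=2$ on. Thus

$$\tfrac12\kappa''(x)\ge-4e^{-2x}+64e^{-8x}-324e^{-18x}\ge-4e^{-2x}+24e^{-8x}.$$

Since $y\ge x$, (22) gives $\psi'(x)\le0$.

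For $x\le1/3$, we use the classical dual expansion

$$\kappa(x)=\sqrt{2\pi}\sum_{k\ge1}x^{-1/2}e^{-c_k/x},\qquad c_k=(2k-1)^2\pi^2/8.$$

The second derivative of the $k$-th term has the sign of $c_k^2-3c_kx+3x^2/4$, which is positive because $c_k>1\ge3x$. Thus $\kappa''(x)\ge0$. Since $y\ge1$ and $24e^{-2}<4$, (22) again gives $\psi'(x)\le0$. The claim is proved.

*Step 2: reduction of* (20). As $J'$ is connected, the expression in (20) equals $\Pr(J'=\emptyset)+\sum_I\Delta(I)$. The sum is over the components $I$ of $A$, and

$$\Delta(I)=\Pr(\emptyset\ne J'\subset I)-\Pr(\xi\in I).$$

We may assume that there are finitely many components, each with $\Delta(I)>0$. If there are none, then $A=(r,r]$.

Otherwise, let $I$ be the leftmost component and $b$ its right endpoint. Put $I^*=I\cup[b,r]\supset A$, and take the corresponding density $\rho$. Let $\varphi$ be the density of $\xi$, which is decreasing. Since $\int_I(\rho-\varphi)=\Delta(I)>0$, Step 1 shows that $\rho\ge\varphi$ on $(b,r)$. Therefore

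$$\Pr(J'\subset I^*)-\Pr(J'\subset A)\ge\int_{I^*\setminus A}\rho\ \ge\ \Pr(\xi\in I^*\setminus A).$$

So $I^*$ is at least as good as $A$ in (20).

The set $[0,r]$ gives the value $2\bar\Phi(r/\sqrt\beta)$. The set $(a,r]$ gives

$$1-Q(r,a)-2\bar\Phi(a/\sqrt\beta)+2\bar\Phi(r/\sqrt\beta).$$

Thus (20) equals the right-hand side of (19), which we denote by $H(r)$.

*Step 3: passage to finite samples.* Lemma 2.1 (i) and the portmanteau theorem give $\underline\alpha(r)\ge H(r)$. For $1\le r'<r$, apply Lemma 2.1 (ii) to a coupling that is optimal at $r'$. This gives randomized stopping times with

$$\limsup_n\Pr(D_n(\nu_n)>r)\le H(r').$$

Since $H$ is continuous, (19) follows on letting $r'\uparrow r$. ∎

## 4. STATISTICAL APPLICATIONS

The formulas give the following approximate values for the Kolmogorov statistic.

(i) Let $\nu_n$ be Poisson, so that $\beta=1$. Under (A), the 5% critical value is $r=2.241$. Without (A), and with $\nu_n$ still exactly Poisson, the extreme asymptotic sizes are 2.5% and 20%. Solving $\overline\alpha(r)=\alpha$ in (18) gives the smallest critical value that is valid under every form of dependence.

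(ii) Let $\nu_n\sim\mathrm{Bin}(n,0.8)$, so that $\beta=0.2$, and take Kolmogorov's 5% value $r=1.358$. Under (A), Anderson's inequality shows that the limiting probability of exceeding $r$ is at least 5%. By (19), a stopping rule with the same binomial law lowers it to 0.24%.

(iii) With an unrestricted sample size, (15) lowers the 95% point of the limit law from 1.358 to 1.012.

The rules in these examples use the null distribution. They describe what an experimenter who knows the hypothesis can achieve by moving the sample size by $O_P(\sqrt{\lambda_n})$.

The tail of (15) is asymptotic to $3e^{-4r^2}$, against $2e^{-2r^2}$ for a fixed sample size. The doubling of the exponent persists in every dimension. Let $G$ be the pinned Brownian sheet on $[0,1]^d$, and let $w(t)=t_1\cdots t_d$. Compact intervals have a common point if and only if they meet pairwise. Hence

$$\min_z\|G+zw\|=\sup_{w(s),w(t)>0}\frac{|w(t)G(s)-w(s)G(t)|}{w(s)+w(t)}.$$

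Put $v=w(s)w(t)/(w(s)+w(t))$. Since $w(s\wedge t)\ge w(s)w(t)$, the Gaussian field on the right has variance at most $v-2v^2\le1/8$. Equality holds when $w(t)=1$ and $w(s)=1/3$. The logarithmic tail of a bounded centered Gaussian field is determined by its largest variance [11], so

$$\log\Pr\Big(\min_z\|G+zw\|>r\Big)\sim-4r^2,\qquad r\to\infty.$$

The two tests of independence in [2] behave differently. For $Z^*$ we have $w=0$, so assumption (A) can be deleted with no change in the limit. For $T^*$, under the null hypothesis on the unit square, $Y$ is the tucked Brownian sheet and $w(t_1,t_2)=-t_1t_2$. The largest size is then given by (6) and bounded by (8). At $\alpha=0.05$, the choice $a=1.32$ in (8) gives a bound below 0.351, while (9) exceeds 0.331.

Two points remain open. We do not know whether (9) is the exact maximum over all classes at a fixed level $\alpha$; Theorem 2.4 proves this only asymptotically as $\alpha\to0$. We also have not determined $\underline\alpha(r)$ for $r\le1$, where the estimates of Step 1 no longer suffice for our argument.

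## REFERENCES

[1] F. J. Anscombe, *Large-sample theory of sequential estimation*, Proc. Cambridge Philos. Soc. 48 (1952), pp. 600–607.

[2] L. Beghin, *Weak convergence of some randomly indexed empirical processes*, Probab. Math. Statist. 22 (2002), pp. 333–342.

[3] P. Billingsley, *Convergence of Probability Measures*, Wiley, New York 1968.

[4] V. I. Bogachev, *Gaussian Measures*, Amer. Math. Soc., Providence 1998.

[5] J. L. Doob, *Heuristic approach to the Kolmogorov–Smirnov theorems*, Ann. Math. Statist. 20 (1949), pp. 393–403.

[6] A. Ehrhard, *Symétrisation dans l'espace de Gauss*, Math. Scand. 53 (1983), pp. 281–301.

[7] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th edition, Oxford University Press, Oxford 1979.

[8] M. Kac, *On deviations between theoretical and empirical distributions*, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), pp. 252–257.

[9] R. Latała and K. Oleszkiewicz, *Gaussian measures of dilatations of convex symmetric sets*, Ann. Probab. 27 (1999), pp. 1922–1938.

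[10] G. D. Makarov, *Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed*, Theory Probab. Appl. 26 (1981), pp. 803–806.

[11] M. B. Marcus and L. A. Shepp, *Sample behavior of Gaussian processes*, in: *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 2, 1972, pp. 423–441.

[12] Ya. Yu. Nikitin, *Limit distributions and comparative asymptotic efficiency of the Kolmogorov–Smirnov statistics with random index*, J. Soviet Math. (1981), pp. 1042–1049.

[13] D. Pollard, *The minimum distance method of testing*, Metrika 27 (1980), pp. 43–70.

[14] M. A. Proschan and S. A. Hunsberger, *Designed extension of studies based on conditional power*, Biometrics 51 (1995), pp. 1315–1324.

[15] L. Rüschendorf, *Random variables with maximum sums*, Adv. in Appl. Probab. 14 (1982), pp. 623–632.

[16] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965), pp. 423–439.

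[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.
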